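# Sharp Learning Rate Conditions for Smooth Nonexpansive Stochastic Approximations with Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximations with a nonexpansive operator converge in Euclidean space under the Robbins–Monro conditions, but the known guarantees in general norms need faster decaying learning rates. We ask how much of this gap is closed by smoothness of the operator, and find that the first three derivatives help while further ones do not. Consider learning rates $n^{-b}$ with $b\le1$, an arbitrary norm, and Markovian plus martingale noise. Almost sure convergence is guaranteed exactly for $b>3/5$ if the expected operator has a Lipschitz derivative, and exactly for $b>4/7$ if it is $C^3$, $C^\infty$, or real analytic. Even with bounded i.i.d. additive noise, an analytic operator can cause divergence at $b=0.51$. As an application, we show that $3/5$ is the exact threshold for regularized average reward Q-learning with an accurate estimate of the gain.

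## 1 Introduction

Many learning algorithms are stochastic approximations (SA; Robbins and Monro 1951; Benveniste, Métivier, and Priouret 1990) of the form

$$x_{n+1}=x_n+\alpha_{n+1}\big(H(x_n,Y_{n+1})-x_n\big), \tag{SA}$$

where $x_n\in\mathbb R^d$, $\{\alpha_n\}$ are learning rates, and $\{Y_n\}$ is the noise. Their goal is a fixed point of the expected mapping $h$. In average reward reinforcement learning (RL), $h$ is typically nonexpansive in $\|\cdot\|_\infty$ and has a continuum of fixed points. For nonexpansive $h$, (SA) is called a stochastic Krasnoselskii–Mann (SKM) iteration.

Take $\alpha_n=(n+1)^{-b}$ with $b\le1$. In a Hilbert space, SKM iterations with i.i.d. samples converge throughout the Robbins–Monro range $b>1/2$ (Cortild, Cartis, and Peypouquet 2026). In a general norm, Bravo and Cominetti (2024) prove convergence for $b>2/3$ under martingale noise of bounded variance. Blaser and Zhang (2026) treat Markovian noise for $b>4/5$, assuming that every sampled map $H(\cdot,y)$ is 1-Lipschitz.

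These results treat $h$ as merely Lipschitz. Yet the application of Blaser and Zhang, average reward temporal difference (TD) learning, is affine, and regularized Bellman operators are differentiable. This suggests a question that, to our knowledge, has not been studied.

> When the sampled maps are nonexpansive in a nonsmooth norm, does smoothness of $h$ restore the Robbins–Monro range?

It restores only part of that range. Table 1 summarizes the answer.

**Table 1.** Almost sure convergence of SKM iterations to a fixed point, with $\alpha_n=(n+1)^{-b}$ and $b\le1$.

| | Any norm | Markovian $\{Y_n\}$ | Regularity of $h$ | Range of $b$ |
|---|:-:|:-:|---|---|
| Cortild et al. (2026) | | | nonexpansive | $b>1/2$ |
| Bravo and Cominetti (2024) | ✓ | | nonexpansive | $b>2/3$ |
| Blaser and Zhang (2026) | ✓ | ✓ | nonexpansive | $b>4/5$ |
| **This work** | ✓ | ✓ | also $C^{1,1}$ | $b>3/5$, sharp |
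| **This work** | ✓ | ✓ | also $C^{2,1}$ | $b>4/7$, sharp |
| **This work** | ✓ | ✓ | also real analytic | $b>4/7$, sharp if martingale noise is allowed |

We make three contributions. **First**, Theorem 2.7 proves that if $h$ has smoothness of order $s>1$ at its fixed points, then the iterates converge almost surely whenever

$$\sum_n\alpha_n^{q(s)}<\infty,\qquad q(s)\doteq2-\frac1{1+\min\{s,3\}}. \tag{1}$$

**Second**, Theorem 3.1 shows that (1) is necessary for this guarantee, for every nonincreasing Robbins–Monro sequence. Theorem 3.3 shows that analyticity fails to restore the Robbins–Monro range even under bounded i.i.d. additive noise. Proposition 3.4 shows that the benefit of smoothness relies on the 1-Lipschitz assumption of Blaser and Zhang: if only $h$ is nonexpansive, an analytic iteration can diverge for every $b\in(1/2,2/3)$. **Third**, Theorem 4.2 finds the exact threshold for regularized average reward Q-learning along a single trajectory.

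**Notations.** We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$, $e$ for the all-one vector, $e_i$ for the coordinate vectors, and $\bar x$ for the mean of the coordinates $x(i)$ of $x$. The average over a finite index set $I$ is $\operatorname{av}_I$, and $t_+\doteq\max\{t,0\}$. The letters $c,C$ denote positive deterministic constants, and $\zeta$ denotes a finite sample-path dependent constant. All three may change from line to line.

## 2 Asymptotic Analysis of Smooth SKM Iterations

To cover both Markovian and martingale noise, we study

$$x_{n+1}=x_n+\alpha_{n+1}\big(H(x_n,Y_{n+1})-x_n+M_{n+1}+\epsilon_{n+1}\big), \tag{SKM}$$

where $x_0$ is deterministic and all processes are adapted to a filtration $\{\mathcal F_n\}$.

**Assumption 2.1** (Ergodicity). $\{Y_n\}$ takes values in a finite set $\mathcal Y$, and $\Pr(Y_{n+1}=y\mid\mathcal F_n)=P(Y_n,y)$ for an irreducible stochastic matrix $P$.

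Let $d_\mu$ be the invariant distribution of $P$, and put $h(x)\doteq\sum_yd_\mu(y)H(x,y)$.

**Assumption 2.2** (1-Lipschitz). $\|H(x,y)-H(x',y)\|\le\|x-x'\|$ for all $x,x',y$.

In particular, $h$ is nonexpansive.

**Assumption 2.3** (Fixed Points). The set $\mathcal X_*$ of fixed points of $h$ is nonempty.

**Assumption 2.4** (Learning Rate). The sequence $\{\alpha_n\}_{n\ge1}\subset(0,1]$ is deterministic and nonincreasing, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

**Assumption 2.5** (Additive Noise). $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$, $\sup_n\mathbb E\|M_n\|^2<\infty$, and $\sum_n\alpha_n\|\epsilon_n\|<\infty$ a.s.

The setting of Blaser and Zhang (2026) satisfies these five assumptions with $M_n=0$. We add one more.

**Assumption 2.6** (Smoothness of Order $s>1$). For each $z\in\mathcal X_*$ there is a polynomial map $p_z$ of degree less than $s$ with $\|h(z+u)-p_z(u)\|=O(\|u\|^s)$ as $u\to0$.

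This holds with $s=k+\theta$, $0<\theta\le1$, if $h\in C^{k,\theta}$, meaning that the $k$-th derivative of $h$ is locally $\theta$-Hölder. We need no uniformity in $z$ and no smoothness of the individual maps $H(\cdot,y)$.

**Theorem 2.7.** *Let Assumptions 2.1–2.6 and (1) hold. Then the iterates of (SKM) converge almost surely to a possibly sample-path dependent point of $\mathcal X_*$.*

*Proof.* Smoothness of order $s>3$ implies smoothness of order 3, so assume $s\le3$. Fix $z\in\mathcal X_*$ and put

$$G(u,y)\doteq H(z+u,y)-z-u,\qquad g(u)\doteq h(z+u)-z-u.$$

Lemma B.1 provides an inner product $\langle\cdot,\cdot\rangle$, depending on $z$ and with norm $|\cdot|$, such that

$$\langle u,g(u)\rangle\le C|u|^{s+1}\qquad\text{for }|u|\le1. \tag{2}$$

We use (2) to control a copy of the iteration that starts at $z$ and is reset to $z$ whenever it leaves a small ball.

*The reset copy.* For $k\ge0$ let

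$$r_k\doteq2^{-k},\qquad I_k\doteq\{n\ge0:\ r_{k+1}^{s+1}<\alpha_{n+1}\le r_k^{s+1}\}. \tag{3}$$

These are consecutive finite intervals, possibly empty, that partition the nonnegative integers. Set $u_0\doteq0$ and, for $n\in I_k$,

$$\hat u_{n+1}\doteq u_n+\alpha_{n+1}\big(G(u_n,Y_{n+1})+M_{n+1}\big),\qquad
u_{n+1}\doteq\begin{cases}0&\text{if }|\hat u_{n+1}|\ge r_k\text{ or }n=\max I_k,\\ \hat u_{n+1}&\text{otherwise.}\end{cases}$$

Then $|u_n|,|u_{n+1}|\le r_k$ for $n\in I_k$, so $u_n\to0$. Let $\Delta_{n+1}\doteq\hat u_{n+1}-u_{n+1}$. Since

$$x_{n+1}-z-\hat u_{n+1}=(1-\alpha_{n+1})(x_n-z-u_n)+\alpha_{n+1}\big(H(x_n,Y_{n+1})-H(z+u_n,Y_{n+1})+\epsilon_{n+1}\big),$$

Assumption 2.2 gives

$$\|x_{n+1}-z-u_{n+1}\|\le\|x_n-z-u_n\|+\alpha_{n+1}\|\epsilon_{n+1}\|+\|\Delta_{n+1}\|. \tag{4}$$

*The resets have finite total length.* Put

$$D_k\doteq\sum_{n\in I_k}|\Delta_{n+1}|,\qquad \Sigma_k\doteq\sum_{n\in I_k}|\Delta_{n+1}|^2.$$

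Every nonzero jump in $I_k$, except possibly the last, has length at least $r_k$. Hence

$$D_k\le r_k+\Sigma_k/r_k. \tag{5}$$

One of $u_{n+1}$ and $\Delta_{n+1}$ is zero, so $|\hat u_{n+1}|^2=|u_{n+1}|^2+|\Delta_{n+1}|^2$. The copy begins and ends each interval at zero, and therefore

$$\Sigma_k=\sum_{n\in I_k}\big(|\hat u_{n+1}|^2-|u_n|^2\big).$$

Let $\varphi(u,y)\doteq\langle u,G(u,y)-g(u)\rangle$. We expand the squares and use (2), Assumption 2.5, and the inequality $r_k^{s+1}\le2^{s+1}\alpha_{n+1}$ on $I_k$. This gives

$$\mathbb E\Sigma_k\le C\sum_{n\in I_k}\alpha_{n+1}^2+2\,\mathbb E\sum_{n\in I_k}\alpha_{n+1}\varphi(u_n,Y_{n+1}). \tag{6}$$

The function $\varphi(u,\cdot)$ has mean zero under $d_\mu$. Let $\nu$ solve Poisson's equation for $\varphi$ (Lemma A.3), and put $\psi\doteq P\nu$. On the unit ball, $\psi(\cdot,y)$ is Lipschitz and vanishes at $0$. We have

$$\begin{aligned}\varphi(u_n,Y_{n+1})={}&\big[\nu(u_n,Y_{n+1})-\psi(u_n,Y_n)\big]+\big[\psi(u_n,Y_n)-\psi(u_{n+1},Y_{n+1})\big]\\&+\big[\psi(u_{n+1},Y_{n+1})-\psi(u_n,Y_{n+1})\big].\end{aligned} \tag{7}$$

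Multiply by $\alpha_{n+1}$ and sum over $I_k$. The first bracket has mean zero. Summation by parts bounds the contribution of the second by $Cr_k^{s+2}$, because $|\psi|\le Cr_k$ and the learning rates are monotone and at most $r_k^{s+1}$. The third bracket is at most $C|\hat u_{n+1}-u_n|+C|\Delta_{n+1}|$. Thus (6) becomes

$$\mathbb E\Sigma_k\le C\sum_{n\in I_k}\alpha_{n+1}^2+Cr_k^{s+2}+Cr_k^{s+1}\,\mathbb ED_k.$$

By (5) and $r_k\ge\alpha_{n+1}^{1/(s+1)}$,

$$\mathbb ED_k\le Cr_k+C\sum_{n\in I_k}\alpha_{n+1}^{2-1/(s+1)}+Cr_k^s\,\mathbb ED_k.$$

Each $\mathbb ED_k$ is finite, and for large $k$ the last term can be absorbed into the left side. Condition (1) now gives $\sum_k\mathbb ED_k<\infty$.

*Convergence.* The errors in (4) are therefore almost surely summable, so $\|x_n-z-u_n\|$ converges. Since $u_n\to0$, so does $\|x_n-z\|$. Applying this to a countable dense subset of $\mathcal X_*$ shows that, almost surely, $\|x_n-z\|$ converges for all $z\in\mathcal X_*$ simultaneously.

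In particular, $\{x_n\}$ is bounded, and by Lemma B.3 it has a cluster point $x_*\in\mathcal X_*$. The sequence $\|x_n-x_*\|$ converges and has a subsequence tending to zero. Hence $x_n\to x_*$. ∎

**Remark 2.8.** Smoothness enters only through (2). If (2) holds at every fixed point with a common exponent $s>1$, even one larger than 3, the same proof gives convergence whenever $\sum_n\alpha_n^{2-1/(s+1)}<\infty$.

**Remark 2.9.** Decomposition (7) is classical (Benveniste, Métivier, and Priouret 1990). Comparing a nonexpansive iteration with a projected copy driven by the same noise goes back to the stability argument of Abounadi, Bertsekas, and Borkar (2002), where the projections eventually stop. Here the balls shrink and the resets may continue forever, so their total length must be bounded. The other new ingredient is Lemma B.1. It shows that at a smooth fixed point, nonexpansiveness in any norm forces approximate dissipativity in some Euclidean norm.

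## 3 Divergence Analysis of Smooth SKM Iterations

All examples in this section use $\|\cdot\|_\infty$, have $\epsilon_n=0$, and satisfy $h(te)=te$ for all $t\in\mathbb R$. To verify nonexpansiveness, we use the fact that a differentiable map with stochastic Jacobian matrices is 1-Lipschitz in $\|\cdot\|_\infty$. Throughout, $\{\xi_n\}$ are independent uniform signs.

In each example, noise keeps the iterates slightly off the line $\mathbb Re$, and the nonlinearity converts this displacement into motion along the line. To quantify the displacement, consider an adapted process in a Euclidean space with

$$\begin{gathered}w_{n+1}=w_n+\alpha_{n+1}(a_{n+1}+\eta_{n+1}),\\ \mathbb E[\eta_{n+1}\mid\mathcal F_n]=0,\qquad\|\eta_{n+1}\|_2\le1,\qquad\mathbb E\big[\|\eta_{n+1}\|_2^2\mid\mathcal F_n\big]\ge\tfrac12.\end{gathered} \tag{8}$$

Lemma C.1 bounds the time such a process can spend near zero. Lemma C.2 deduces that, for every $s>1$,

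$$\sum_n\alpha_n^{2-1/(s+1)}=\infty\quad\Longrightarrow\quad\sum_n\alpha_{n+1}\big(\|a_{n+1}\|_2+\min\{\|w_n\|_2,1\}^s\big)=\infty\quad\text{a.s.} \tag{9}$$

**Theorem 3.1.** *Let Assumption 2.4 hold. In each case below, there is an instance of (SKM) that satisfies Assumptions 2.1–2.5 and has $\|x_n\|_\infty\to\infty$ a.s. from every $x_0$.*

*(a) If $1<s\le3$ and $\sum_n\alpha_n^{q(s)}=\infty$, one can take $d=2$, $M_n=0$, i.i.d. $\{Y_n\}$, and $h\in C^{k,\theta}$ with $k+\theta=s$.*

*(b) If $\sum_n\alpha_n^{7/4}=\infty$, one can take $d=3$, bounded $\{M_n\}$, and $H=h$ real analytic.*

*Proof.* Both examples use

$$h(x)(i)\doteq x(i)+f\big(\bar x-x(i)\big),\qquad f(0)=0,\quad0\le f'\le1,$$

whose Jacobian matrices are stochastic.

(a) Let $f'(t)\doteq t_+^{s-1}/(1+t_+^{s-1})$. Then $h$ has the stated regularity, $f$ vanishes on $(-\infty,0]$, and $f(t)\ge c\min\{t,1\}^s$ for $t\ge0$. Let $Y_n\doteq\xi_n$ and $H(x,\xi)\doteq h(x)+\xi(e_1-e_2)$.

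The process $w_n\doteq(x_n(1)-x_n(2))/2$ satisfies (8) with $\eta_n=\xi_n$ and $|a_{n+1}|=f(|w_n|)/2$. Moreover,

$$\bar x_{n+1}=\bar x_n+\tfrac12\alpha_{n+1}f(|w_n|).$$

By (9), $\bar x_n\to+\infty$ a.s.

(b) Let $f(t)\doteq t-\arctan t$. Let $M_{n+1}\doteq\xi_{n+1}e_{i_n}$, where $i_n$ is the first index at which $x_n$ is largest. Thus the noise hits only the leading coordinate.

The process $w_n\doteq x_n-\bar x_ne$ satisfies (8), with $\|\eta_{n+1}\|_2^2=2/3$ and $\|a_{n+1}\|_2\le\min\{\|w_n\|_2,\|w_n\|_2^3\}$. Since $f$ is odd,

$$\mathbb E\big[\|w_{n+1}\|_2^2\mid\mathcal F_n\big]\le(1+\alpha_{n+1}^2)\|w_n\|_2^2+\alpha_{n+1}^2-2\alpha_{n+1}\sum_iw_n(i)f(w_n(i)).$$

Because $tf(t)>0$ for $t\ne0$, Lemma A.1 and $\sum_n\alpha_n=\infty$ imply $w_n\to0$ a.s. By (9) with $s=3$,

$$\sum_n\alpha_{n+1}\|w_n\|_2^3=\infty\quad\text{a.s.} \tag{10}$$

Next let $\gamma_n$ be the gap between the two smallest coordinates of $x_n$, and consider $n$ so large that $\|w_n\|_2\le1$. The noiseless part of the update applies the nondecreasing map $t\mapsto t+\alpha_{n+1}f(\bar x_n-t)$ to every coordinate, so it preserves their order. Since $f'(t)\ge t^2/2$ on $[-1,1]$, it reduces the gap by at least $\alpha_{n+1}\gamma_n^3/24$.

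The noise then moves a largest coordinate by $\pm\alpha_{n+1}$. This can increase the gap only if that coordinate becomes the smallest, in which case the new gap is at most $\alpha_{n+1}$. Therefore

$$\gamma_{n+1}\le\max\big\{\gamma_n-\alpha_{n+1}\gamma_n^3/24,\ \alpha_{n+1}\big\}.$$

So $\max\{\gamma_n,\alpha_n\}$ is eventually nonincreasing. As $\gamma_n\le2$, it drops by at least $\alpha_{n+1}\gamma_n^3/24$ whenever $\gamma_n\ge2\alpha_n$. For the other $n$, we have $\alpha_{n+1}\gamma_n^3\le8\alpha_n^4$. Hence

$$\sum_n\alpha_{n+1}\gamma_n^3<\infty\quad\text{a.s.} \tag{11}$$

If $m$ is the largest coordinate of $w_n$, the other two are $(-m\pm\gamma_n)/2$, and $\|w_n\|_2^2\le6m^2$. Using $f(t)=t^3/3+O(|t|^5)$ and Young's inequality, we get, for large $n$,

$$\sum_if(w_n(i))=\tfrac14m(m^2-\gamma_n^2)+O(\|w_n\|_2^5)\ge c\|w_n\|_2^3-C\gamma_n^3.$$

Finally,

$$\bar x_{n+1}-\bar x_n=\tfrac13\alpha_{n+1}\Big(\xi_{n+1}-\sum_if(w_n(i))\Big).$$

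The series $\sum_n\alpha_n\xi_n$ converges a.s., so (10) and (11) give $\bar x_n\to-\infty$ a.s. ∎

Theorems 2.7 and 3.1 together answer the question of Section 1.

**Corollary 3.2.** *Let $\{\alpha_n\}$ satisfy Assumption 2.4 and let $s>1$. Every instance of (SKM) satisfying Assumptions 2.1–2.6 converges almost surely if and only if $\sum_n\alpha_n^{q(s)}<\infty$. If $h$ is required to be $C^3$, $C^\infty$, or real analytic, the exact condition is $\sum_n\alpha_n^{7/4}<\infty$.*

The example in Theorem 3.1(b) uses state-dependent noise to break the symmetry of an odd map. One might hope that analyticity restores the Robbins–Monro range when the noise is symmetric and independent of the state. This is also false.

**Theorem 3.3.** *There is a real analytic, $\|\cdot\|_\infty$-nonexpansive map $h:\mathbb R^4\to\mathbb R^4$ with fixed points, and a bounded symmetric i.i.d. additive noise, such that the following holds. For $x_0=0$ and $\alpha_n=(n+1)^{-b}$ with $\frac12<b<\frac{15}{29}$, the iterates of (SA) satisfy $\|x_n\|_\infty\to\infty$ a.s.*

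*Proof.* For $w\in\mathbb R^2$, write $t_i\doteq\frac1{16}\tanh w(i)$ and define

$$\phi_1(w)\doteq t_1^9+t_1^3t_2^4,\qquad\phi_2(w)\doteq t_2^5+t_1^8t_2,\qquad\phi_0(w)\doteq\tfrac14t_1^6t_2^2.$$

By Lemma C.3, both partial derivatives of $F\doteq\phi_0+\phi_1+\phi_2$ lie in $[0,1]$.

Index the coordinates of $\mathbb R^4$ by $\sigma\in\{\pm1\}^2$, and let $\sigma^{(i)}$ be $\sigma$ with its $i$-th sign flipped. Put

$$h(x)(\sigma)\doteq x(\sigma)+F\Big(\frac{x(\sigma^{(1)})-x(\sigma)}2,\ \frac{x(\sigma^{(2)})-x(\sigma)}2\Big),$$

$$H(x,y)(\sigma)\doteq h(x)(\sigma)+\sigma_1y(1)+\sigma_2y(2),$$

with $\{Y_n\}$ i.i.d. uniform on $\{\pm1\}^2$. The map $h$ is real analytic and has stochastic Jacobian matrices.

The parities of the monomials give

$$F(-\sigma_1w(1),-\sigma_2w(2))=\phi_0(w)-\sigma_1\phi_1(w)-\sigma_2\phi_2(w).$$

By induction, $x_n(\sigma)=\bar x_n+\sigma_1w_n(1)+\sigma_2w_n(2)$, where

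$$w_{n+1}(i)=w_n(i)+\alpha_{n+1}\big(Y_{n+1}(i)-\phi_i(w_n)\big),\qquad\bar x_{n+1}=\bar x_n+\alpha_{n+1}\phi_0(w_n). \tag{12}$$

Let $\rho(w)\doteq t_1^{10}+t_2^6$. Since $\rho\le1$, we have $|\phi_1|\le2\rho^{9/10}$ and $|\phi_2|\le2\rho^{5/6}$.

Fix $\beta\in(1-b,b)$, and let $N=2^k$ and $I=[N,2N)$. Lemma C.4 shows that almost surely $\operatorname{av}_I\rho(w_n)\le N^{-\beta}$ for all large $k$. By Jensen's inequality,

$$\operatorname{av}_I|\phi_1(w_n)|\le2N^{-9\beta/10},\qquad\operatorname{av}_I|\phi_2(w_n)|\le2N^{-5\beta/6}.$$

Both bounds dominate $k/\sqrt N$ for large $k$, because $9\beta/10<1/2$.

Apply Lemma C.1 to each coordinate of $w_n$, with $\alpha=N^{-b}$, $\kappa=1/3$, $\lambda=k$, and the respective radii

$$\delta_1\doteq c_0N^{9\beta/10-b},\qquad\delta_2\doteq c_0N^{5\beta/6-b},$$

where $c_0$ is a small constant. These radii lie in $[\alpha,1]$ for large $k$. By the Borel–Cantelli lemma, almost surely for all large $k$, each inequality $|w_n(i)|\le\delta_i$ holds for at most a quarter of the indices in $I$.

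On at least half of $I$ we then have $\phi_0(w_n)\ge c\delta_1^6\delta_2^2$, so

$$\bar x_{2N}-\bar x_N\ge cN^{1-b}\delta_1^6\delta_2^2\ge cN^{1-9b+106\beta/15}.$$

As $\beta\uparrow b$, the exponent tends to $1-29b/15>0$. Choose $\beta$ so that it is positive. Since $\bar x_n$ is nondecreasing, $\bar x_n\to\infty$. ∎

Our last example shows that Assumption 2.2 cannot be weakened to nonexpansiveness of $h$.

**Proposition 3.4.** *Let $\alpha_n=(n+1)^{-b}$ with $\frac12<b<\frac23$. There is an instance of (SA) with i.i.d. $\{Y_n\}$, real analytic Lipschitz maps $H(\cdot,y)$, and a nonexpansive $h$ with fixed points, whose iterates diverge with probability at least $1/2$.*

*Proof.* On $\mathbb R^2$, let $Y_n\doteq\xi_n$ and

$$h(x)\doteq\log\Big(\frac{\exp x(1)+\exp x(2)}2\Big)e,\qquad H(x,\xi)\doteq h(x)+\xi\,\bar x\,(e_1-e_2).$$

Start at a positive multiple of $e$. With $v_n\doteq(x_n(1)-x_n(2))/2$,

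$$v_{n+1}=(1-\alpha_{n+1})v_n+\alpha_{n+1}\xi_{n+1}\bar x_n,\qquad\bar x_{n+1}=\bar x_n+\alpha_{n+1}\log\cosh v_n.$$

So $\bar x_n$ is nondecreasing, and $w_n\doteq v_n/\bar x_n$ lies in $[-1,1]$. Since $0\le1-\bar x_n/\bar x_{n+1}\le\alpha_{n+1}|w_n|$, the process $w_n$ satisfies (8) with $\eta_n=\xi_n$ and $|a_{n+1}|\le2|w_n|$.

Let $N=2^k$ and $I=[N,2N)$. Apply Lemma C.1 with $\alpha=N^{-b}$, $\kappa=1/3$, $\delta=N^{-b/2}$, and $\lambda=k$. Together with Markov's inequality, it gives

$$1\le CN^{b/2}\big(\operatorname{av}_I|w_n|+k/\sqrt N\big)$$

with probability at least $1-2/k^2$. Hence, for a large $k_0$ independent of $x_0$, with probability at least $1/2$ we have $\operatorname{av}_I|w_n|\ge cN^{-b/2}$ for all $k\ge k_0$.

From $|v|-1\le\log\cosh v\le|v|$ we obtain

$$\log(\bar x_{n+1}/\bar x_n)\ge\tfrac12\alpha_{n+1}\big(|w_n|-1/\bar x_n\big).$$

On the event above, $\bar x_N\ge N$ therefore implies $\log(\bar x_{2N}/\bar x_N)\ge cN^{1-3b/2}-N^{-b}\ge\log2$, provided $k_0$ is large enough. Taking $x_0=2^{k_0}e$ gives $\bar x_{2^k}\ge2^k$ for all $k\ge k_0$ by induction. ∎

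**Remark 3.5.** In the purely Markovian model $M_n=0$, condition (1) remains exact for all $s\le3$, by Theorem 3.1(a). For $s>3$ and for analytic maps, our results place the critical value of $b$ in that model in $[15/29,\,4/7]$. We do not determine it.

## 4 Application in Regularized Average Reward Q-Learning

### 4.1 Reinforcement Learning Background

Consider a Markov decision process (MDP) with finitely many states, actions, and reward values. Let $p(j\mid i,a)$ be the transition probabilities and $r(i,a)$ the mean rewards. In a regularized MDP (Geist, Scherrer, and Pietquin 2019), choosing the action distribution $\pi$ costs $\Omega(\pi)$, where $\Omega$ is continuous and strongly convex on the probability simplex. Standard choices are the negative entropy and the quadratic regularizer, the latter of which yields sparse policies (Lee, Choi, and Oh 2018).

The conjugate $\Omega^*(v)\doteq\max_\pi\{\pi^\top v-\Omega(\pi)\}$ has a Lipschitz gradient, equal to the maximizing $\pi$. The optimality equation, with optimal gain $\bar J$, is

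$$Q(i,a)=r(i,a)-\bar J+\sum_jp(j\mid i,a)\,\Omega^*\big(Q(j,\cdot)\big). \tag{13}$$

The greedy policy of $Q$ uses the distribution $\nabla\Omega^*(Q(i,\cdot))$ in state $i$.

### 4.2 Regularized Average Reward Q-Learning

Along a trajectory $S_0,A_0,R_1,S_1,\dots$ of a fixed behavior policy, update only the visited entry:

$$Q_{t+1}(S_t,A_t)=Q_t(S_t,A_t)+\alpha_{t+1}\Big(R_{t+1}-J_t+\Omega^*\big(Q_t(S_{t+1},\cdot)\big)-Q_t(S_t,A_t)\Big). \tag{14}$$

Here $\alpha_t=(t+1)^{-b}$ with $b\in(\frac12,1]$, and $J_t$ is an adapted estimate of $\bar J$, computed separately.

**Assumption 4.1.** The behavior policy gives every action positive probability and makes $\{S_t\}$ irreducible. Equation (13) has a solution, and $\sum_t\alpha_{t+1}|J_t-\bar J|<\infty$ a.s.

The last condition holds whenever $|J_t-\bar J|=O(t^{-1/2}\log t)$ almost surely.

**Theorem 4.2.** *Let Assumption 4.1 hold.*

*(a) If $b>3/5$, then $Q_t$ converges almost surely to a solution of (13).*

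*(b) If the greedy policy of every solution induces a chain with one recurrent class, the same holds for every $b>1/2$.*

*(c) There is an MDP with two states, two actions, and a quadratic regularizer in which $\{Q_t\}$ is almost surely unbounded for every $b\in(1/2,3/5]$, even with $J_t=\bar J$.*

*Proof.* Let $Y_{t+1}\doteq(S_t,A_t,R_{t+1},S_{t+1})$, an irreducible chain on the finite set of possible transitions. For $y=(i,a,R,j)$, let $H(Q,y)$ replace the entry $Q(i,a)$ by $R-\bar J+\Omega^*(Q(j,\cdot))$ and leave the others unchanged. Then (14) is (SKM) with $M_t=0$ and $\|\epsilon_{t+1}\|_\infty=|J_t-\bar J|$. The Jacobian matrices of $H(\cdot,y)$ are stochastic, and the fixed points of $h$ are exactly the solutions of (13).

(a) The map $h$ is $C^{1,1}$, so Theorem 2.7 applies with $q(2)=5/3$.

(b) We use the notation from the proof of Lemma B.1. At a fixed point, $B=D(P_\pi-I)$, where $D$ is a positive diagonal matrix and $P_\pi$ is the state-action transition matrix of the greedy policy. Thus $E_0=\mathbb Re$. Since $g(u+te)=g(u)$ for all $t$, we have $g(u)=Bu''+O(|u''|^2)$, where $u''$ is the component of $u$ in $E_1$. For small $u$,

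$$\langle u,g(u)\rangle\le-c|u''|^2+C|u|\,|u''|^2\le0.$$

So (2) holds with every exponent $s$, and Remark 2.8 applies.

(c) The states are 1 and 2. The actions *stay* and *switch* act deterministically, and the behavior policy picks each with probability $1/2$. The reward is an independent uniform sign, minus $1/2$ if the agent switches. Take $\Omega(\pi)\doteq(\|\pi\|_2^2-1)/4$, and define

$$v_i\doteq Q(i,\text{stay}),\qquad v_i'\doteq Q(i,\text{switch})+\tfrac12,\qquad f(t)\doteq\max_{0\le a\le1}\big(at-\tfrac12a^2\big).$$

Then $\Omega^*(Q(i,\cdot))=v_i+f(v_i'-v_i)$, and $v=v'=0$ solves (13) with $\bar J=0$.

Put $\ell_i\doteq v_i'-v_{3-i}$. Every state-action pair has stationary probability $1/4$. Hence the derivatives of $v_i$ and $\ell_i^2$ along the vector field $h(Q)-Q$ are $f(v_i'-v_i)/4$ and $-\ell_i^2/2$, respectively.

Work on the event that $\{Q_t\}$ is bounded. For every smooth function $\Phi$, Taylor's formula and Lemma B.2 show that the partial sums of $\alpha_{t+1}\nabla\Phi(Q_t)^\top(h(Q_t)-Q_t)$ are almost surely bounded. Taking $\Phi=v_i$ and $\Phi=\ell_i^2$, and evaluating at $Q_t$, gives

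$$\sum_t\alpha_{t+1}\sum_{i=1}^2\big(f(v_i'-v_i)+\ell_i^2\big)<\infty. \tag{15}$$

The difference $w\doteq v_2-v_1$ evolves as in (8), with noise of conditional variance $1/2$ and $|a_{t+1}|\le\sum_if(v_i'-v_i)$. Moreover,

$$w=(v_1'-v_1)-\ell_1,\qquad-w=(v_2'-v_2)-\ell_2,\qquad f(t)\ge\tfrac12\min\{t_+,1\}^2.$$

Consequently $\min\{|w|,1\}^2\le C\sum_i(f(v_i'-v_i)+\ell_i^2)$. For $b\le3/5$, (15) then contradicts (9) with $s=2$. The event of boundedness therefore has probability zero. ∎

### 4.3 Significance of Theorem 4.2

The theorem of Blaser and Zhang (2026) covers (14) only for $b>4/5$, and under an additional second moment condition on $J_t$. Theorem 4.2 gives the exact range over all strongly convex regularizers.

It also separates the two standard regularizers. With the entropy, greedy policies have full support, so part (b) allows every $b>1/2$. With the quadratic regularizer, an action can have probability zero at the solution and positive probability arbitrarily nearby. This is what causes the divergence in part (c), which includes the common choice $b=0.6$.

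With a single action and $J_t$ the running mean of the rewards, (14) is the tabular form of average reward TD (Tsitsiklis and Van Roy 1999) studied by Blaser and Zhang. Part (b) covers it for every $b\in(1/2,1]$.

## 5 Related Work

**Nonexpansive stochastic approximation.** Abounadi, Bertsekas, and Borkar (2002) use the ODE method when the fixed point is unique. For general fixed point sets, Bravo and Cominetti (2024) and Blaser and Zhang (2026) subtract an averaged noise sequence $U_n$ from the iterates and require $\sum_n\alpha_n\|U_{n-1}\|<\infty$. For nondegenerate noise, $U_n$ has size $\sqrt{\alpha_n}$ however smooth $h$ is, so that approach stops at $b=2/3$. In Hilbert spaces the squared distance to a fixed point is a smooth Lyapunov function. Cortild, Cartis, and Peypouquet (2026) use it to prove convergence, and Tamizholi, Chandak, and Singh (2026) obtain nearly optimal Euclidean last-iterate residual bounds. Section 3 shows that the Euclidean range of learning rates does not extend to $\|\cdot\|_\infty$, even for analytic maps.

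**Smoothness and noise-induced bias.** For contractive SA with constant learning rate $\alpha$, Zhang, Huo, Chen, and Xie (2024) show that nonsmoothness can produce a stationary bias of order $\sqrt\alpha$. Chen, Mou, and Maguluri (2022) study stationary fluctuations, including the nonstandard scalings caused by degenerate equilibria. In our examples there is no restoring force along the fixed point set, so a small bias accumulates. For gradient-like diffusions on Łojasiewicz landscapes, Dereich and Kassing (2021) find a sharp noise decay condition for convergence to a point. Their argument relies on a potential, which our maps need not have. Lemma C.1 is a discrete form of the Tanaka estimate for local time, and the noise in Theorem 3.1(b) is modeled on Walsh's (1978) diffusion on rays.

## 6 Conclusion

We determined exactly which nonincreasing Robbins–Monro learning rates guarantee convergence of smooth SKM iterations in arbitrary norms, under Markovian and martingale noise. The critical exponent is $(s+1)/(2s+1)$ for smoothness $1<s\le3$, and it stays at $4/7$ thereafter. Two questions remain. Where in $[15/29,\,4/7]$ is the critical exponent for analytic maps under purely Markovian noise? Does smoothness also improve the finite sample rate of the residual $\|x_n-h(x_n)\|$?

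## A Mathematical Background

**Lemma A.1** (Robbins and Siegmund 1971). *Let $V_n,a_n,b_n,c_n$ be nonnegative and adapted, with*

$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le(1+a_n)V_n+b_n-c_n.$$

*If $\sum_n(a_n+b_n)<\infty$ a.s., then almost surely $V_n$ has a finite limit and $\sum_nc_n<\infty$.*

**Lemma A.2** (Cominetti, Soto, and Vaisman 2014). *Let $h$ be nonexpansive with fixed point $z$, and let $y_{n+1}=(1-\alpha_{n+1})y_n+\alpha_{n+1}h(y_n)$ for $n\ge m$, with $\alpha_n\in[0,1]$. Then*

$$\|y_n-h(y_n)\|\le\frac{2\|y_m-z\|}{\sqrt{\pi\sum_{k=m+1}^n\alpha_k(1-\alpha_k)}}.$$

**Lemma A.3** (Poisson's Equation). *Under Assumption 2.1, the fundamental matrix $Z\doteq(I-P+ed_\mu^\top)^{-1}$ exists. Given a function $\varphi(x,y)$, put*

$$\bar\varphi(x)\doteq\sum_yd_\mu(y)\varphi(x,y),\qquad\nu(x,y)\doteq\sum_{y'}Z(y,y')\big(\varphi(x,y')-\bar\varphi(x)\big).$$

*Then $\nu-P\nu=\varphi-\bar\varphi$, where $P$ acts on the second argument. If $\varphi$ is locally Lipschitz in $x$, so is $\nu$.*

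## B Additional Lemmas from Section 2

**Lemma B.1.** *Let $h$ be nonexpansive in some norm and smooth of order $s\in(1,3]$ at a fixed point $z$. Then $g(u)=h(z+u)-z-u$ satisfies (2) for some inner product.*

*Proof.* Write

$$g(u)=Bu+K(u,u)+O(\|u\|^s),$$

where $K$ is symmetric and bilinear, with $K=0$ if $s\le2$.

The derivative $A=I+B$ of $h$ at $z$ has operator norm at most 1. By the mean ergodic theorem, $\mathbb R^d=E_0\oplus E_1$ with $E_0\doteq\ker B$ and $E_1\doteq\operatorname{ran}B$. The projection $\Pi$ onto $E_0$ along $E_1$ is the limit of the Cesàro means of $A^k$, so $\|\Pi\|\le1$.

The eigenvalues of $B$ on $E_1$ have the form $\lambda-1$ with $|\lambda|\le1$ and $\lambda\ne1$, so their real parts are negative. Lyapunov's theorem gives an inner product on $E_1$ with $\langle v,Bv\rangle\le-c|v|^2$. On $E_0$, choose an inner product invariant under all linear isometries of $(E_0,\|\cdot\|)$. One exists by averaging over this compact group. Declare $E_0$ and $E_1$ orthogonal.

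We claim that

$$\langle v,K(v,v)\rangle=0\qquad\text{for all }v\in E_0. \tag{16}$$

Only $s>2$ needs proof. For $u\in E_0$,

$$\Pi\big(h(z+tu)-z\big)=tu+t^2\Pi K(u,u)+o(t^2).$$

Fix $v\in E_0$ and define $L:E_0\to E_0$ by $Lw\doteq\Pi K(v,w)$. Apply the expansion at $u=(v\pm w)/2$ and subtract. Since $h$ and $\Pi$ are nonexpansive,

$$\|w+tLw\|\le\|w\|+o(|t|)$$

as $t\to0$ from either side. Also $\|w+tLw\|+\|w-tLw\|\ge2\|w\|$. Hence $\|w+tLw\|=\|w\|+o(|t|)$ for every $w\in E_0$.

It follows that $t\mapsto\|\exp(tL)w\|$ has derivative zero everywhere, so each $\exp(tL)$ is an isometry of $(E_0,\|\cdot\|)$. By our choice of inner product, $L$ is skew-symmetric. Thus $\langle v,K(v,v)\rangle=\langle v,Lv\rangle=0$, which proves (16).

Now write $u=u'+u''$ with $u'\in E_0$ and $u''\in E_1$. By (16) and trilinearity, $|\langle u,K(u,u)\rangle|\le C|u''|\,|u|^2$. For small $u$,

$$\langle u,g(u)\rangle\le-c|u''|^2+C|u''|\,|u|^2+C|u|^{s+1}\le C|u|^4+C|u|^{s+1}\le C|u|^{s+1}.$$

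Since $g$ is continuous, enlarging $C$ extends this to the unit ball. ∎

**Lemma B.2.** *Let Assumptions 2.1–2.5 hold, and let $\varphi(x,y)$ be locally Lipschitz in $x$. Almost surely on $\{\sup_n\|x_n\|<\infty\}$, the series*

$$\sum_n\alpha_{n+1}\big(\varphi(x_n,Y_{n+1})-\bar\varphi(x_n)\big)$$

*converges.*

*Proof.* Decompose $\varphi-\bar\varphi$ as in (7), with $x_n$ in place of $u_n$. The first bracket gives a martingale that is bounded in $L^2$ once it is stopped at the exit of $x_n$ from a fixed ball. Letting the radius grow shows that it converges on the event of boundedness.

On that event, the series from the second bracket converges by summation by parts, because $\psi(x_n,Y_n)$ is bounded and $\alpha_n\downarrow0$. The terms from the third bracket are at most

$$\zeta\alpha_{n+1}\|x_{n+1}-x_n\|\le\zeta\alpha_{n+1}^2\big(1+\|M_{n+1}\|+\|\epsilon_{n+1}\|\big),$$

which is almost surely summable. ∎

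**Lemma B.3.** *Let Assumptions 2.1–2.5 hold. Almost surely on $\{\sup_n\|x_n\|<\infty\}$, the sequence $\{x_n\}$ has a cluster point in $\mathcal X_*$.*

*Proof.* By Lemma B.2 and Assumption 2.5, the tails

$$W_n\doteq\sum_{k\ge n}\alpha_{k+1}\big(H(x_k,Y_{k+1})-h(x_k)+M_{k+1}+\epsilon_{k+1}\big)$$

are well defined and tend to zero. The sequence $\tilde x_n\doteq x_n+W_n$ satisfies $\tilde x_{n+1}=\tilde x_n+\alpha_{n+1}(h(x_n)-x_n)$.

Fix $T>0$. Given $m$, let $n$ be the first index with $\sum_{k=m+1}^n\alpha_k\ge T$, and run the noiseless iteration of Lemma A.2 from $y_m\doteq\tilde x_m$. Its steps are nonexpansive and $h-I$ is 2-Lipschitz, so

$$\|\tilde x_n-y_n\|\le2(T+1)\sup_{k\ge m}\|W_k\|.$$

Letting $m\to\infty$ and using Lemma A.2 gives $\liminf_n\|x_n-h(x_n)\|\le\zeta/\sqrt T$, with $\zeta$ independent of $T$. The lower limit is therefore zero, and boundedness yields the claim. ∎

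## C Additional Lemmas from Section 3

**Lemma C.1.** *Let $\{w_n\}$ satisfy (8). Let $I$ be a deterministic interval of $N$ integers on which $\kappa\alpha\le\alpha_{n+1}\le\alpha$, where $\kappa>0$. For any deterministic $\delta\ge\alpha$ and $\lambda>0$, with probability at least $1-2/\lambda^2$,*

$$\operatorname{av}_I\mathbb 1\{\|w_n\|_2\le\delta\}\le\frac{96\,\delta}{\kappa^2\alpha}\Big(\operatorname{av}_I\|a_{n+1}\|_2+\frac\lambda{\sqrt N}\Big).$$

*Proof.* The function $\chi(w)\doteq(\delta^2+\|w\|_2^2)^{1/2}$ is convex and 1-Lipschitz. The eigenvalues of its Hessian are at least $\delta^2/\chi^3$, which exceeds $1/(12\delta)$ when $\|w\|_2\le2\delta$. Hence

$$X_{n+1}\doteq\chi(w_n+\alpha_{n+1}\eta_{n+1})-\chi(w_n)$$

satisfies $|X_{n+1}|\le\alpha$ and

$$\mathbb E[X_{n+1}\mid\mathcal F_n]\ge\frac{\kappa^2\alpha^2}{48\,\delta}\,\mathbb 1\{\|w_n\|_2\le\delta\}.$$

Also $X_{n+1}\le\chi(w_{n+1})-\chi(w_n)+\alpha\|a_{n+1}\|_2$. Telescoping and using the Lipschitz property again gives

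$$\sum_{n\in I}X_{n+1}\le2\alpha\sum_{n\in I}\|a_{n+1}\|_2+\Big\|\sum_{n\in I}\alpha_{n+1}\eta_{n+1}\Big\|_2.$$

The martingale sums $\sum_I\alpha_{n+1}\eta_{n+1}$ and $\sum_I(X_{n+1}-\mathbb E[X_{n+1}\mid\mathcal F_n])$ have second moments at most $N\alpha^2$. By Chebyshev's inequality, both have norm at most $\lambda\alpha\sqrt N$ with probability at least $1-2/\lambda^2$. On this event,

$$\frac{\kappa^2\alpha^2}{48\,\delta}\sum_{n\in I}\mathbb 1\{\|w_n\|_2\le\delta\}\le2\alpha\sum_{n\in I}\|a_{n+1}\|_2+2\lambda\alpha\sqrt N.\qquad∎$$

**Lemma C.2.** *Under Assumption 2.4, every process of the form (8) satisfies (9).*

*Proof.* Use the intervals (3), and let $N_k\doteq|I_k|$. The hypothesis of (9) gives $\sum_kN_kr_k^{2s+1}=\infty$. The indices with $N_k\le k^4r_k^{-2s}$ contribute at most $\sum_kk^4r_k<\infty$, so we may discard them.

For the remaining $k$, put

$$m_k\doteq\operatorname{av}_{I_k}\big(\|a_{n+1}\|_2+\min\{\|w_n\|_2,1\}^s\big).$$

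The fraction of $n\in I_k$ with $\|w_n\|_2>r_k$ is at most $m_k/r_k^s$. For the complementary fraction, apply Lemma C.1 with $\alpha=r_k^{s+1}$, $\kappa=2^{-s-1}$, $\delta=r_k$, and $\lambda=k$. By the Borel–Cantelli lemma, almost surely for all large remaining $k$,

$$1\le Cm_k/r_k^s+C/k.$$

Hence $m_k\ge cr_k^s$, and $I_k$ contributes at least $cN_kr_k^{2s+1}$ to the series in the conclusion of (9). ∎

**Lemma C.3.** *Both partial derivatives of the function $F$ in Theorem 3.3 lie in $[0,1]$.*

*Proof.* Regard $F$ as a polynomial in $t\in[-\frac1{16},\frac1{16}]^2$. Its derivatives are

$$\partial_{t_1}F=9t_1^8+3t_1^2t_2^4+8t_1^7t_2+\tfrac32t_1^5t_2^2,\qquad\partial_{t_2}F=t_1^8+5t_2^4+4t_1^3t_2^3+\tfrac12t_1^6t_2.$$

With $\Lambda_1\doteq t_1^8+t_1^2t_2^4$, we have $|t_1^5t_2^2|\le\Lambda_1/2$ and

$$|t_1^7t_2|=|t_1|^{1/2}(t_1^8)^{3/4}(t_1^2t_2^4)^{1/4}\le\Lambda_1/4.$$

So $\partial_{t_1}F\ge(3-2-\frac34)\Lambda_1\ge0$.

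With $\Lambda_2\doteq t_1^8+t_2^4$, we have $|t_1^6t_2|=(t_1^8)^{3/4}(t_2^4)^{1/4}\le\Lambda_2$ and

$$|t_1^3t_2^3|=|t_1|\,(t_1^8)^{1/4}(t_2^4)^{3/4}\le\Lambda_2/16.$$

So $\partial_{t_2}F\ge(1-\frac14-\frac12)\Lambda_2\ge0$.

Both derivatives are less than 1 on the square, and $0<dt_i/dw(i)\le1/16$. The chain rule completes the proof. ∎

**Lemma C.4.** *In the setting of Theorem 3.3, let $\beta\in(1-b,b)$. Then $\sum_{n\ge1}n^{\beta-1}\rho(w_n)<\infty$ a.s. In particular, almost surely $\operatorname{av}_{[N,2N)}\rho(w_n)\le N^{-\beta}$ for all large $N$.*

*Proof.* Write $\rho_n\doteq\rho(w_n)$. Each $w(i)$ has the sign of $t_i$, and $|w(i)|\ge|t_i|$. Hence $\sum_{i=1}^2w(i)\phi_i(w)\ge\rho(w)$. The functions $\phi_i$ are bounded, so (12) gives

$$\mathbb E\big[\|w_{n+1}\|_2^2\mid\mathcal F_n\big]\le\|w_n\|_2^2-2\alpha_{n+1}\rho_n+C\alpha_{n+1}^2.$$

By Lemma A.1, $\{w_n\}$ is almost surely bounded, and therefore $\|w_n\|_2^2\le\zeta\rho_n^{1/5}$.

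Put $\vartheta\doteq\beta+b-1\in(0,2b-1)$ and $V_n\doteq n^\vartheta\|w_n\|_2^2$. For $n\ge1$,

$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-n^\vartheta\alpha_{n+1}\rho_n+n^\vartheta\Big(\frac{\|w_n\|_2^2}n-\alpha_{n+1}\rho_n\Big)_++Cn^\vartheta\alpha_{n+1}^2.$$

By Young's inequality, the positive part is at most $\zeta n^{-1}(n\alpha_{n+1})^{-1/4}$. Since $\vartheta<2b-1<(1-b)/4$, the last two terms are almost surely summable. Lemma A.1 then gives $\sum_nn^\vartheta\alpha_{n+1}\rho_n<\infty$, which is the claim. ∎
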